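# Tight Bounds for Error Diffusion on Finite Sets: Approximable to Any Accuracy, but Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local controller that uses error diffusion replaces each requested setpoint by a feasible one and carries the mismatch forward. Its worst-case accumulated error is determined by a minimal invariant set, and the known iterations for this set need not terminate. We determine what can be computed when the controller has finitely many feasible sets, each a finite set of integer points. For both perfect and persistent prediction, we give a terminating algorithm that returns an invariant set within any prescribed accuracy of the minimal one. In fixed dimension, its running time is polynomial in the inverse accuracy, the number of sets and the magnitude of the data. Exact computation is impossible: in some fixed, large dimension, it is undecidable whether the accumulated error for a single finite feasible set always respects a given bound. Moreover, for one particular finite set, neither the minimal invariant set nor the minimal convex invariant set is semialgebraic.

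## I. Introduction

We study the two-level control framework of Bernstein, Bouman and Le Boudec [1]. At time $n$, a central controller requests a setpoint $x_n$ from a convex set that a local controller has advertised. The local controller must implement a point $y_n$ of its actual feasible set $S_n$, which belongs to a collection $\mathbb S$. The accumulated error satisfies
$$e_{n+1}=e_n+x_n-y_n .$$
The *greedy*, or *error diffusion*, algorithm takes for $y_n$ a point of $S_n$ nearest to $e_n+x_n$.

**Example 1.** A bank of switched loads can realize finitely many pairs of active and reactive power. The available pairs change as loads lock and unlock. Here $e_n$ measures the gap between requested and delivered energy, and its worst case is the best guarantee that the resource can offer.

Two goals are set in [1]: to find conditions under which $e_n$ is bounded, and to compute tight bounds. For the second, [1] iterates a set operator that converges from inside to the minimal invariant set. The iteration certifies a bound only if it stops. A rounding heuristic often makes it stop, but minimality is then no longer guaranteed. This leaves open whether the tight bound can be computed, either exactly or approximately. We answer both questions for finite collections of finite sets of integer points.

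### A. Related Work

Adler et al. [2] proved that the error is bounded when the feasible set consists of the vertices of a polytope. Changing and more general feasible sets are treated in [1], [3], [5]. The iteration for the minimal invariant set is due to Nowicki and Tresser [4] and was extended in [1].

Related bounds are known for the perceptron and the relaxation method [6], [7]. Recently, Czerwiński et al. [8] gave an explicit bound for greedy vector balancing, which we use below. For a related greedy recursion, Harks [9] constructs an invariant polytope and computes its smallest invariant dilation. These results give upper bounds, but they do not approximate the worst case of a given instance to a prescribed accuracy.

For strictly stable linear systems, arbitrarily accurate invariant approximations of the minimal invariant set are classical [10]. That construction relies on contraction, whereas error diffusion acts by piecewise translations.

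Reachability is undecidable for piecewise affine maps [11] and for linear systems with nonconvex control sets [12]. Those reductions are free to design the transition rules. Here the only datum is a point set, and all request sequences in its convex hull must be accounted for.

### B. Contribution

For finite collections of finite subsets of $\mathbb Z^d$, we prove the following.

- The minimal invariant set, and hence the tight bound, can be approximated to any accuracy by a terminating algorithm whose output is itself invariant (Theorems 1 and 4).
- In some fixed dimension, comparing the tight bound with a given number is undecidable, even for a single feasible set. Approximating it to exponentially small relative error is NP-hard (Theorem 2).
- There is one feasible set whose minimal invariant set and minimal convex invariant set have no finite description by polynomial inequalities (Theorem 3).

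## II. Notation

We write $\operatorname{ch}S$ for the convex hull of $S$, $\mathbb B$ for the closed Euclidean unit ball, and $[k]=\{1,\dots,k\}$. Sums of sets are Minkowski sums. The closed Voronoi cell of $c\in S$ is $V_S(c)$, and
$$W_S(c):=V_S(c)-c=\{e:\ 2\langle e,s-c\rangle\le\|s-c\|^2\ \text{ for all }s\in S\}.\tag{1}$$
This set is convex and contains $0$.

Inequalities between vectors are coordinatewise. The restriction of $e$ to an index set $J$ is $e_J$. The indicator vector of $J$ is $\mathbf 1_J$, and $\mathbf 1$ is the all-ones vector.

## III. Problem Definition

Let $\mathbb S$ consist of $K$ nonempty finite subsets of $\mathbb Z^d$. Rational data reduce to this case by scaling. Let $\Delta\ge1$ be an integer bound on the diameter of $\{0\}\cup\bigcup_{S\in\mathbb S}S$. Ties between nearest points may be broken arbitrarily.

Under *perfect prediction*, $x_n\in\operatorname{ch}S_n$. The error can move from $e$ to $e'$ with output $c\in S\in\mathbb S$ exactly when
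$$e'-e\in\operatorname{ch}S-c\qquad\text{and}\qquad e'\in W_S(c).\tag{2}$$
As in [1], a set is *$G$-invariant* if it is closed under these steps. Let $Q^*$ be the set reachable from $0$. It is the minimal $G$-invariant set containing $0$. Let $\hat Q$ be the minimal convex $G$-invariant set containing $0$. The *tight bound* is
$$E(\mathbb S):=\sup_{e\in Q^*}\|e\|.$$
We write $E(S)$ when $\mathbb S=\{S\}$.

Under *persistent prediction*, $x_{n+1}\in\operatorname{ch}S_n$. The variable $z_n=e_n+x_n$ then makes steps
$$z\mapsto z+x-c,\qquad z\in V_S(c),\quad x\in\operatorname{ch}S,\quad S\in\mathbb S.\tag{3}$$
A set closed under these steps is *$F$-invariant*. Let $D^*$ be the set reachable from $z_0=0$. Since $\|e_{n+1}\|=\operatorname{dist}(z_n,S_n)$, the tight bound in this case is $\sup_{z\in D^*}\max_{S\in\mathbb S}\operatorname{dist}(z,S)$.

## IV. Main Results

The proofs are in Section VI. Throughout, $1/\varepsilon$ is a positive integer.

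### A. Perfect Prediction

Choose a point $s_S$ in each $S\in\mathbb S$, and put
$$Z:=\sum_{S\in\mathbb S}d\,(\operatorname{ch}S-s_S),\qquad \zeta:=dK\Delta .$$

**Algorithm 1.**

1. Set $\alpha=\varepsilon/3$ and $M=7\zeta/\varepsilon$.
2. By breadth-first search, find the set $Q_M$ of errors reachable from $0$ when all requests lie in $M^{-1}\mathbb Z^d$.
3. Return $Q_\varepsilon:=(1-\alpha)^{-1}(Q_M+Z/M)$.

**Theorem 1 (Approximation).** *For every finite collection of nonempty finite subsets of $\mathbb Z^d$, Algorithm 1 terminates. Its output is a $G$-invariant finite union of rational polytopes, and*
$$Q^*\subseteq Q_\varepsilon\subseteq(1+\varepsilon)Q^* .$$
*In particular, it determines $E(\mathbb S)$ within a factor $1+\varepsilon$. For fixed $d$, the running time is polynomial in $K$, $\Delta$ and $1/\varepsilon$.*

**Corollary 1.** *For each such collection, the $n$-th iterate $\mathfrak g^n_{\mathbb S}(\{0\})$ of [1, Theorem 1] is within Hausdorff distance $O(n^{-1/d})$ of $Q^*$.*

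The next two theorems show that the tolerance cannot be removed.

**Theorem 2 (Undecidability).** *There are constants $d_0,N_0$ such that the following hold for sets $S\subset\mathbb Z^{d_0}$ with at most $N_0$ points.*

1. *No algorithm decides, given $S$ and a rational number $\theta$, whether $E(S)^2\le\theta$.*
2. *Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $E(S)$ within a factor $1+\varepsilon$ in time polynomial in the bit length of $S$ and in $\log(1/\varepsilon)$.*

**Theorem 3 (No Finite Description).** *There is a finite set $S_0$ of integer points, in some dimension, with the following properties for $\mathbb S=\{S_0\}$.*

1. *It is undecidable whether a given rational linear inequality holds on $Q^*$. The same is true for $\hat Q$.*
2. *None of $Q^*$, $\hat Q$ and their closures is semialgebraic.*

Started from $\{0\}$, the convex and nonconvex iterations of [1] produce finite unions of polytopes. They therefore never terminate on $S_0$, and no rounding rule can make them return the minimal set.

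### B. Persistent Prediction

For a single feasible set the two predictors give the same error dynamics, so the negative results apply to both. The positive result also extends, by a different argument.

**Theorem 4.** *There is an algorithm that, given $\varepsilon$ and a finite collection of nonempty finite subsets of $\mathbb Z^d$, returns an $F$-invariant finite union of rational polytopes $D_\varepsilon$ with*
$$D^*\subseteq D_\varepsilon\subseteq D^*+\varepsilon\mathbb B .$$
*For fixed $d$, its running time is polynomial in $K$, $\Delta$ and $1/\varepsilon$. The set $D_\varepsilon$ determines the tight bound up to an additive error $\varepsilon$.*

## V. Discussion

The reduction grows out of the conjecture in [1] that the minimal invariant set covers every bounded Voronoi cell, shifted to the origin. For finite $S$ this follows from (2). If $V_S(c)$ is bounded, then $c$ is interior to $\operatorname{ch}S$. For $w\in W_S(c)$ and large $k$, the points $0,w/k,2w/k,\dots,w$ then form a trajectory.

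As observed in [1], a point close to a facet has a long Voronoi cell. We place such points inside *faces* of a parallelepiped. Each one lets the central controller raise one component of the error, provided that certain other components have first been discharged. These constraints allow us to encode matrix multiplication, and a maximum principle bounds the effect of every other request sequence.

The dimension $d_0$ is large, and our sets are not in convex position. We do not settle the exact problem in low dimension or for vertex sets of polytopes. The running times in Theorems 1 and 4 are polynomial in $\Delta$, not in $\log\Delta$.

## VI. Proofs

### A. Preliminaries

The first lemma is a standard consequence of Carathéodory's theorem; see [15].

**Lemma 1 (Rounding).** *We have $0\in Z\subseteq\zeta\mathbb B$, and $Z+\operatorname{ch}S\subseteq Z+S$ for every $S\in\mathbb S$.*

*Proof.* The first claim is immediate. A point of $\operatorname{ch}S$ is a convex combination of $d+1$ points of $S$, and one weight is at least $1/(d+1)$. Hence $(d+1)\operatorname{ch}S\subseteq d\operatorname{ch}S+S$. Translate, and add the other summands of $Z$. ∎

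Let $\mathcal L$ be the span of all differences $s-c$ with $s,c$ in a common member of $\mathbb S$. Let $U$ be the open ball of radius $1/2$ about $0$ in $\mathcal L$. By (1), $U\subseteq W_S(c)$ for all $S$ and $c$.

**Lemma 2 (Scaling).** *For $0\le\lambda<1$, we have $\lambda Q^*+(1-\lambda)U\subseteq Q^*$. The closures of $Q^*$ and $\hat Q$ are $G$-invariant.*

*Proof.* Write $u\in U$ as $\sum_j\lambda_j(s_j-c_j)$ with $\lambda_j\ge0$. Run $k$ times through the increments $\lambda_j(s_j-c_j)/k$. For large $k$, this path stays in $U$ and satisfies (2). Thus $U\subseteq Q^*$.

If $(e,e')$ satisfies (2), then by convexity so does $(\lambda e+(1-\lambda)u,\ \lambda e'+(1-\lambda)u)$. Applying this to a whole trajectory proves the inclusion.

Let $X$ be $Q^*$ or $\hat Q$. Then $X\subseteq\mathcal L$ and $\lambda X+(1-\lambda)U\subseteq X$, so $\lambda\overline X\subseteq X$. If $e\in\overline X$ steps to $e'$, then $\lambda e\in X$ steps to $\lambda e'$. Letting $\lambda\to1$ gives $e'\in\overline X$. ∎

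A trajectory scaled by $\lambda<1$ meets no ties. Hence $E(\mathbb S)$ is also the worst case for each fixed tie-breaking rule.

We use the following result [8, Corollary 3]. Let $T$ be a finite set of unit vectors in $\mathbb R^d$. Let $\delta_T$ be the least nonzero distance from a member of $T$ to the span of a subset of $T$. Suppose that $w_0=0$ and $w_{n+1}=w_n+t_n$, where $t_n\in[-R,R]\,T$ and $\langle w_n,t_n\rangle\le0$. Then $\|w_n\|\le R(2/\delta_T)^{d-1}$.

**Lemma 3 (A Priori Bound).** *Both $Q^*$ and $D^*$ lie in the ball of radius $4\zeta(2\Delta^d)^{d-1}$ about $0$.*

*Proof.* Let $a_{n+1}=a_n+x_n-c_n$ be a trajectory of (2) or (3) from $0$, indexed so that $x_n\in\operatorname{ch}S_n$ and $c_n\in S_n$. By Lemma 1, choose $s_n\in S_n$ successively so that $r_n:=\sum_{j<n}(x_j-s_j)\in Z$. Then $w_n:=a_n-r_n$ has integer increments $t_n=s_n-c_n$ of length at most $\Delta$.

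Either $a_{n+1}$ or $a_{n+1}-x_n$ lies in $W_{S_n}(c_n)$. Thus $\langle a_{n+1},t_n\rangle\le2\Delta\|t_n\|$, and so $\langle w_{n+1},t_n\rangle\le3\zeta\|t_n\|$.

Whenever $\langle w_n,t_n\rangle>0$, insert between $w_n$ and $w_{n+1}$ their common projection onto $t_n^\perp$. The refined sequence satisfies the hypotheses above, with $R=3\zeta$ and with $T$ the set of directions of integer vectors of length at most $\Delta$. Nonzero Gram determinants of integer vectors are at least $1$, so $\delta_T\ge\Delta^{-d}$. Finally, add $\|r_n\|\le\zeta$. ∎

### B. Proofs for the Case of Perfect Prediction

#### 1) Approximation

*Proof of Theorem 1.* We have $Q_M\subseteq Q^*\cap M^{-1}\mathbb Z^d$. By Lemma 3 this set is finite. For fixed $d$, its size and the number of possible requests are polynomial in $K,\Delta,1/\varepsilon$. The lattice polytope $Z$ can also be computed within such a bound. This gives termination and the running time.

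The choice of $M$ ensures that $\pm Z/M\subseteq\alpha U$. To prove invariance, let $(1-\alpha)e=q+z/M$ with $q\in Q_M$ and $z\in Z$. Let $e'=e+x-c\in W_S(c)$ with $x\in\operatorname{ch}S$. Put $x'=(1-\alpha)x+\alpha c$. Applying Lemma 1 $M$ times gives
$$z+Mx'=z'+M\tilde x,$$
where $z'\in Z$ and $\tilde x$ is an average of $M$ points of $S$. Then
$$q':=q+\tilde x-c=(1-\alpha)e'-z'/M\in(1-\alpha)W_S(c)+\alpha U\subseteq W_S(c).$$
Hence $q'\in Q_M$ and $e'\in Q_\varepsilon$.

Since $Q_\varepsilon$ is invariant and contains $0$, it contains $Q^*$. Conversely, Lemma 2 gives $Q_M+Z/M\subseteq Q^*+\alpha U\subseteq(1+\alpha)Q^*$. The set $Q^*$ is star-shaped about $0$, and $(1+\alpha)/(1-\alpha)\le1+\varepsilon$. ∎

*Proof of Corollary 1.* The $n$-th iterate is the set reachable in at most $n$ steps. It contains $Q_M$ once $n\ge|Q_M|$, and $|Q_M|=O(\varepsilon^{-d})$. Every point of $Q_\varepsilon$ is within $O(\varepsilon)$ of $Q_M$. ∎

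#### 2) A feasible set built from pumps

We now prepare the proofs of Theorems 2 and 3. Let $I$ be an index set of size $m\ge2$. Let $H$ be a rational symmetric $I\times I$ matrix with
$$H_{ij}\le0\ \ (i\ne j),\qquad H_{ii}\le1,\qquad H\mathbf 1\ge\tfrac9{10}\mathbf 1 .\tag{4}$$
The off-diagonal entries in each row have total absolute value at most $1/10$, and $H$ is positive definite.

Equip $\mathbb R^I$ with the inner product $\langle e,e'\rangle=e^{\mathsf T}He'$. We work in the orthogonal product $\mathbb R^I\times\mathbb R$, whose last coordinate is called the *height*. This space will be embedded rationally in a standard Euclidean space at the end.

We repeatedly use the discrete maximum principle:

**(MP)** *If for every $i$ either $w_i\le0$ or $(Hw)_i\le0$, then $w\le0$.*

Indeed, at a positive maximal coordinate we would have $(Hw)_i\ge\frac9{10}w_i>0$. It follows that $\Gamma:=H^{-1}$ is entrywise nonnegative and $\Gamma\mathbf 1\le\frac{10}9\mathbf 1$. Also, for any $N\subseteq I$, there is exactly one vector $w$ with prescribed entries outside $N$ and $(Hw)_N=0$.

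Put $b=8m^2$. A *pump* is a triple $(J,\tau,\beta)$ with $J\subset I$, $\tau\in I\setminus J$ and rational $\beta\ge0$. Given a pump, let $N=I\setminus(J\cup\{\tau\})$, and define $g$ by
$$g_J=0,\qquad g_\tau=1,\qquad (Hg)_N=0 .$$
By (MP), $0\le g\le\mathbf 1$. Hence $(Hg)_J\le0$ and $(Hg)_\tau=\|g\|^2\in(0,1]$. Set
$$\gamma=\beta+b\,\mathbf 1^{\mathsf T}g,\qquad \delta=m^2/\gamma\le\tfrac18,\qquad p=\mathbf 1-\tfrac12\mathbf 1_N-\delta g,$$
and define $r$ by
$$\delta^2\|g\|^2+\tfrac14\|\mathbf 1_N\|^2+mr=2m^2=2\delta\gamma .\tag{5}$$
Then $m\le r\le2m$. All entries of $p$ lie in $[3/8,1]$. They equal $1$ on $J$ and are at most $1/2$ on $N$.

The *elementary pump* of an index $i$ is $(I\setminus\{i\},i,0)$. It has $N=\emptyset$, $g=\mathbf 1_{\{i\}}$ and $\gamma=b$.

Fix a finite list consisting of all elementary pumps and some further *main* pumps. A *layer* at height $h$ is the set $\{0,1\}^I\times\{h\}$. We build the feasible set $S$ as follows.

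- Start with layers at heights $-4m$, $0$ and $4m$.
- For each pump in turn, let $h$ be the current top height. Add the *pump point* $(p,h+m)$ and a layer at height $h+m+r$.

The convex hull of $S$ is the product of $[0,1]^I$ and an interval. We call a step (2) a *layer step* or a *pump step* according to its output.

Rounding the coordinates of $x\in[0,1]^I$ independently gives a random $s\in\{0,1\}^I$ with
$$\mathbb Es=x,\qquad \mathbb E\|s-z\|^2\le\|x-z\|^2+m/4\quad\text{for all }z.\tag{6}$$

**Lemma 4.** *A pump point can be nearest to $(z,h)$ only if $h$ lies strictly between the heights of its two adjacent layers. Moreover, $Q^*=\mathcal R\times[-2m,2m]$ for some $\mathcal R\subseteq\mathbb R^I$.*

*Proof.* If $h$ is not in that range, one adjacent layer is closer in squared height by at least $m^2$. By (6) with $x=p$, that layer contains a strictly closer point.

Consider a step that takes the height error from $t$ to $t'$. If the output is a pump point, then $|t'|\le2m$ by the first claim. Otherwise the output lies in a nearest layer. Consecutive layers are at most $4m$ apart, so $|t'|\le\max(2m,|t|)$.

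Conversely, given $e$, let $s\in\{0,1\}^I$ maximize $\langle e,s\rangle$. By (1) and the first claim,
$$(e,t')\in W_S\big((s,0)\big)\qquad\text{whenever }|t'|\le2m .\tag{7}$$
Thus the height error can be moved anywhere in $[-2m,2m]$ without changing $e$. ∎

From now on we suppress heights. The next lemma gives necessary conditions (a), (b) and sufficient conditions (c), (d) for a step.

**Lemma 5.**

*(a) In a layer step from $e$ to $e'$, if $e'_i>e_i$ then $(He')_i\le\frac12$, and if $e'_i<e_i$ then $(He')_i\ge-\frac12$.*

*(b) In a pump step from $e$ to $e'$,*
$$e'_J\le e_J,\qquad He'\ge-\tfrac b2\mathbf 1,\qquad (He')_i\le\tfrac b2\ \ (i\in N),\qquad\langle e',g\rangle\le\gamma .$$

*(c) If $e\in\overline{\mathcal R}$, $-\mathbf 1\le e'-e\le0$ and $He'\ge0$, then $e'\in\overline{\mathcal R}$.*

*(d) If $e\in\overline{\mathcal R}$ and, for some pump in the list,*
$$p+e'-e\in[0,1]^I,\qquad He'\ge-\tfrac14\mathbf 1,\qquad(He')_N=0,\qquad\langle e',g\rangle\le\gamma,$$
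*then $e'\in\overline{\mathcal R}$.*

*Proof.* (a) If $e'_i>e_i$, the output has $i$-th coordinate $0$. Apply (1) to the point of the same layer obtained by changing this coordinate to $1$. The other case is symmetric.

(b) The first claim holds because $p$ equals $1$ on $J$. For the others, average (1) over a random point of the two adjacent layers. Choose its height offset to be $-m$ or $r$, with mean $0$ and hence variance $mr$. For any random $s\in\{0,1\}^I$, this gives
$$2\langle e',\mathbb Es-p\rangle\le\mathbb E\|s-p\|^2+mr .$$

First use (6) with $x=p\pm\frac38\mathbf 1_{\{i\}}$. The minus sign is allowed for all $i$, and the plus sign for $i\in N$. The right side is at most $3m^2$, so $\pm(He')_i\le4m^2=b/2$.

Next take $s$ uniform on $\{\mathbf 1,\mathbf 1-\mathbf 1_N\}$, so that $s-p=\delta g\pm\frac12\mathbf 1_N$. By (5), we obtain $\langle e',g\rangle\le\gamma$.

(c) Since $He'\ge0$, the vertex $\mathbf 1$ maximizes $\langle e',\cdot\rangle$. Use (7) and the invariance of $\overline{Q^*}$.

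(d) Put $z=p+e'$. For $X\subseteq I$, let $X'=X\setminus N$. Then
$$
\begin{aligned}
\|z-\mathbf 1+\mathbf 1_X\|^2-\|z-\mathbf 1\|^2
&=2\langle e'-\delta g,\mathbf 1_X\rangle+\langle\mathbf 1_{X'},\mathbf 1_X\rangle-\langle\mathbf 1_{N\setminus X},\mathbf 1_X\rangle\\
&\ge\big(-\tfrac12-\tfrac14+\tfrac9{10}\big)|X'|\ \ge\ 0 .
\end{aligned}
$$
Here we used (4) and the fact that $He'$ and $Hg$ vanish on $N$. Thus $\mathbf 1$ is a vertex nearest to $z$. Since $\mathbf 1_N$ is orthogonal to $e'$ and $g$, (5) gives
$$\|z-\mathbf 1\|^2+mr=\|e'\|^2+2\delta\big(\gamma-\langle e',g\rangle\big)\ge\|e'\|^2 .$$

Keep the height error at $t=(r-m)/2$. The squared height distance is then $t^2$ to the pump point and $t^2+mr$ to each adjacent layer. By the last display and Lemma 4, the pump point is nearest, so (2) holds. ∎

#### 3) The exact effect of a pump

For $\mu\ge0$, define
$$u(\mu):=\Gamma(b\mathbf 1+\mu).$$
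Call $\mu$ *adapted* to the pump $(J,\tau,\beta)$ if $\mu_\tau=\beta$ and $\mu_N=0$. In that case
$$\langle u(\mu),g\rangle=g^{\mathsf T}(b\mathbf 1+\mu)=\gamma .$$

The following key lemma shows that $u(\mu)$ bounds the result of the pump and can be approached arbitrarily closely. In the upper bound, only the coordinates in $J$ of the earlier error matter.

**Lemma 6.**

*(i) If $Hu\ge b\mathbf 1$, then layer steps and elementary pump steps preserve the inequality $e\le u$.*

*Now let $u=u(\mu)$, where $\mu$ is adapted to a pump $(J,\tau,\beta)$ in the list.*

*(ii) If $e_J\le u_J$ and $e$ steps to $e'$ by this pump, then $e'\le u$.*

*(iii) If $e\in\overline{\mathcal R}$, $He\ge0$ and $e_J\ge u_J$, then $u\in\overline{\mathcal R}$.*

*Proof.* (i) By Lemma 5(a) and (b), each $i$ satisfies $e'_i\le e_i$ or $(He')_i\le b$. Apply (MP) to $e'-u$.

(ii) Let $w=e'-u$. Lemma 5(b) gives $w_J\le0$, $(Hw)_N\le0$ and
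$$0\ge\langle w,g\rangle=w_\tau\|g\|^2+\sum_{j\in J}w_j(Hg)_j\ge w_\tau\|g\|^2 .$$
So $w_\tau\le0$, and (MP) applies.

(iii) Let $v$ agree with $u$ on $J$ and satisfy $Hv=0$ outside $J$. Let $v'$ agree with $u$ on $J\cup\{\tau\}$ and satisfy $(Hv')_N=0$. By (MP),
$$v\le e,\qquad v\le u,\qquad v'\le u .$$
For $j\in J$, the relations $v_j=u_j$ and $v\le u$ imply $(Hv)_j\ge(Hu)_j\ge0$. Hence $Hv\ge0$, and likewise $Hv'\ge0$. We move from $e$ to $u$ in three stages.

*From $e$ to $v$.* Every point $w$ of this segment has $Hw\ge0$. Apply Lemma 5(c) with short steps.

*From $v$ to $v'$.* By uniqueness, $v'-v=(u_\tau-v_\tau)g$, a nonnegative multiple of $g$. Since $Hg$ is supported on $J\cup\{\tau\}$, we have $\langle v',g\rangle=\langle u,g\rangle=\gamma$. So every $w$ on this segment satisfies $Hw\ge0$, $(Hw)_N=0$ and $\langle w,g\rangle\le\gamma$. Apply Lemma 5(d) with increments $\delta'g$, where $0\le\delta'\le\delta$.

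*From $v'$ to $u$.* The vector $u-v'$ is nonnegative and supported on $N$. Fix $\lambda\in(0,1)$. On the segment from $v'$ to $v'+\lambda(u-v')$, we have $Hw\ge0$ and $(Hw)_i\le\lambda b$ for $i\in N$. Follow this segment by a fine staircase that raises one coordinate $i\in N$ at a time. If the staircase is fine enough, each step satisfies Lemma 5(d) for the elementary pump of $i$. Now let $\lambda\to1$. ∎

To pass from coordinatewise bounds to norms, we need one more fact.

**Lemma 7.** *If $e\in\mathcal R$ and $e\le u(\mu)$ for some $\mu\ge0$, then $\|e\|\le\|u(\mu)\|$.*

*Proof.* We first show, by induction on $n$, that $He_n\ge-b\mathbf 1$ along every trajectory from $0$. Fix $i$, and let $n'\le n$ be the last time with $(He_{n'})_i\ge-b/2$. We may assume $n'<n$.

By Lemma 5(a) and (b), all steps from $n'$ to $n$ are layer steps that do not decrease coordinate $i$. The induction hypothesis gives $H(e_{n'}+3b\mathbf 1)\ge b\mathbf 1$. By Lemma 6(i), $e_n-e_{n'}\le3b\mathbf 1$. Therefore
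$$(He_n)_i\ge-b/2-3b/10\ge-b .$$

Now, with $u=u(\mu)$, we have $\|u\|^2-\|e\|^2=(u-e)^{\mathsf T}(Hu+He)\ge0$. ∎

#### 4) Encoding matrix products

Let $A_1,\dots,A_k\in\mathbb Q^{\nu\times\nu}$ and $\xi\in\mathbb Q^\nu$. Call these data *normalized* if:

- each $A_a$ has zero row sums, zero column sums, and entries of absolute value at most $1/\nu$;
- the entries of $\xi$ sum to zero and lie in $[-1,1]$.

For a word $\sigma=a_1\cdots a_n$, possibly empty, write $A_\sigma=A_{a_n}\cdots A_{a_1}$.

Given normalized data, let $I$ consist of $3k$ *groups* $J_{j,a}$, for $j\in\mathbb Z/3\mathbb Z$ and $a\in[k]$, together with five indices $\tau_0,\tau_1,\tau_2,\mathrm{in},\mathrm{out}$. Each group is a copy of $[\nu]$. Put $\eta=1/(100m)$.

Define a symmetric matrix $C$ on $I\setminus\{\mathrm{out}\}$ by the following blocks and their transposes, for all $j,a,a'$:
$$C[J_{j+1,a'},J_{j,a}]=A_a,\qquad C[J_{j+1,a},\tau_j]=\mathbf 1,\qquad C[J_{j,a},\mathrm{in}]=\frac{\mathbf 1+\xi}{1+\nu\eta}.$$
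The entry $C[\mathrm{in},\mathrm{in}]$ may be any rational number in $[0,1]$; it will be chosen later. All other entries are zero. Let
$$\Gamma=\big(\mathrm{Id}+\eta(2\cdot\mathbf 1\mathbf 1^{\mathsf T}+C)\big)\oplus(1),\qquad H=\Gamma^{-1},$$
where the last summand belongs to the index $\mathrm{out}$.

The perturbation of the identity has entries in $[\eta,4\eta]$ and row sums at most $1/25$. In the Neumann series for $H$, the terms of order at least two therefore contribute at most $\eta/6$ in absolute value to each entry. Thus $H-\mathrm{Id}$ has entries in $[-5\eta,0]$, and (4) holds.

Let $o$ be the first index of $J_{0,1}$. The main pumps are
$$(\emptyset,\mathrm{in},1+\nu\eta),\qquad(J_{j,a},\tau_j,1)\ \text{ for all }j,a,\qquad(\{o\},\mathrm{out},m(b+2)).$$
This defines $S$. Put
$$\ell=\eta+2\eta(1+\nu\eta),\qquad Y=\{0\}\cup\{\eta^{|\sigma|}A_\sigma\xi:\ \sigma\text{ a word}\}.$$
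Every $y\in Y$ has zero sum and entries in $[-1,1]$. Let $\mathcal M$ consist of the following nonnegative vectors:

- $\mu^{\rm in}$, the unique vector adapted to the first main pump;
- $\mu^{j,a,y}$ for $y\in Y$, adapted to $(J_{j,a},\tau_j,1)$ and equal to $\eta(\mathbf 1+y)$ on $J_{j,a}$;
- $\mu^{\rm out}$, adapted to the last main pump and equal to $\ell/\Gamma_{oo}$ at $o$.

Finally, define the rational number $\theta=4m^2+\|u(\mu^{\rm out})\|^2$.

**Proposition 1.**

*(i) We have $u(\mu^{j,a,y})\in\overline{\mathcal R}$ for all $j,a$ and all $y\in Y$.*

*(ii) If some $y\in Y$ has first coordinate $y_1>0$, then $E(S)^2\ge\theta+2b\eta y_1$.*

*(iii) Suppose that $y_1\le0$ for all $y\in Y$. Then $E(S)^2\le\theta$. Moreover, the set*
$$\mathcal K=\{e:\ e\le u(\mu)\text{ for some }\mu\in\mathcal M\}$$
*contains $0$ and is closed under all steps. The same holds for the convex set obtained by replacing $\mathcal M$ with $\operatorname{ch}\mathcal M$.*

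*Proof.* Define the *reading* of $\mu$ on a group $J$ to be $\big((\Gamma\mu)_J-\ell\mathbf 1\big)/\eta$. Comparing two vectors $u(\mu)$ on $J$ is the same as comparing their readings. The entries of $\mu^{\rm in}$, and those of $\mu^{j,a,y}$, sum to $1+\nu\eta$. Direct multiplication then gives the following table.

| Vector | Group | Reading |
|---|---|---|
| $\mu^{\rm in}$ | any | $\xi$ |
| $\mu^{j,a,y}$ | $J_{j,a}$ | $y$ |
| $\mu^{j,a,y}$ | $J_{j+1,a'}$ | $\eta A_ay$ |
| $\mu^{j,a,y}$ | $J_{j,a'}$ with $a'\ne a$ | $-\mathbf 1$ |
| $\mu^{j,a,y}$ | $J_{j-1,a'}$ | $-\mathbf 1+\eta A_{a'}^{\mathsf T}y\le0$ |
| $\mu^{\rm out}$ | any | at most $0$, with equality at $o$ |

The last row uses $\Gamma_{io}\le\Gamma_{oo}$. In particular:

$(\ast)$ Every reading of every $\mu\in\mathcal M$ is bounded above by a member of $Y$.

(i) Lemma 6(iii) with $e=0$ gives $u(\mu^{\rm in})\in\overline{\mathcal R}$. By the first three rows of the table, the same lemma leads from $u(\mu^{\rm in})$ to every $u(\mu^{j,a,\xi})$. It also leads from $u(\mu^{j,a,y})$ to every $u(\mu^{j+1,a',\eta A_ay})$. Induction on the length of the word proves the claim, with $y=0$ obtained as a limit.

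(ii) Let $\mu$ be $\mu^{\rm out}$ with its entry at $o$ increased by $\eta y_1/\Gamma_{oo}$. Then $u(\mu)_o=u(\mu^{0,1,y})_o$. By (i) and Lemma 6(iii), $u(\mu)\in\overline{\mathcal R}$. Since $u(\mu^{\rm out})_o\ge b\Gamma_{oo}$, expanding the square gives
$$\|u(\mu)\|^2\ge\|u(\mu^{\rm out})\|^2+2b\eta y_1 .$$
By Lemma 4, the height contributes a further $4m^2$.

(iii) Clearly $0\in\mathcal K$. Let $e\le u(\mu)$ with $\mu\in\mathcal M$, and let $e$ step to $e'$. Lemma 6(i) covers layer steps and elementary pumps. For the main pumps we use Lemma 6(ii).

- The first main pump gives $e'\le u(\mu^{\rm in})$.
- For the pump of $J_{j,a}$, use $(\ast)$ to choose $y\in Y$ above the reading of $\mu$ on that group. Then $e'\le u(\mu^{j,a,y})$.
- For the last pump, $(\ast)$ and the hypothesis give $e_o\le u(\mu^{\rm out})_o$. Then $e'\le u(\mu^{\rm out})$.

Thus $\mathcal K$ is closed under all steps. Readings are affine in $\mu$, and $\mu^{j,a,y}$ is affine in $y$. So the same argument works with $\operatorname{ch}\mathcal M$ and $\operatorname{ch}Y$.

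Every $\mu\in\mathcal M$ other than $\mu^{\rm out}$ has entries at most $2$. For such $\mu$,
$$\|u(\mu)\|^2=(b\mathbf 1+\mu)^{\mathsf T}\Gamma(b\mathbf 1+\mu)\le\tfrac{10}9m(b+2)^2\le m^2(b+2)^2\le\|u(\mu^{\rm out})\|^2 .$$
Since $\mathcal R\subseteq\mathcal K$, Lemmas 4 and 7 give $E(S)^2\le\theta$. ∎

#### 5) Completion of the reduction

The next lemma is the usual matrix encoding of Post's correspondence problem, as used for probabilistic automata [13].

**Lemma 8.** *Fix a nondeterministic Turing machine. There are integer matrices $A_1,\dots,A_k$, a nonzero integer vector $f$, and integer vectors $\xi_\omega$ computable in polynomial time from the input $\omega$, such that the machine accepts $\omega$ if and only if $f^{\mathsf T}A_\sigma\xi_\omega>0$ for some word $\sigma$. If it accepts in $t$ steps, $|\sigma|$ can be taken polynomial in $t+|\omega|$.*

*Proof.* The standard reduction to the modified correspondence problem [16, Section 8.5] gives an initial pair of strings, which depends on $\omega$, and a fixed finite list of further pairs. For a nondeterministic machine, include pairs for every allowed transition. The machine accepts exactly when appending pairs from the list can make the two strings equal. An accepting run of length $t$ needs $O((t+|\omega|)^2)$ pairs.

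Read the two strings as integers $x,x'$ in a fixed base, using nonzero digits only. Appending a pair acts linearly on $(x,x',1)$, and hence on its tensor square. The quantity $1-(x-x')^2$ is a linear functional of that tensor square. It is positive exactly when the strings agree. ∎

Any rational data can be normalized by a variant of Turakainen's device [14]. Identify $\mathbb Q^{\nu-1}$ with the zero-sum hyperplane of $\mathbb Q^\nu$ by appending minus the sum of the coordinates. Extend each matrix by $A_a\mathbf 1=0$. Then scale the matrices and the initial vector by positive rationals. This preserves the sign of every linear functional of the original coordinates of $A_\sigma\xi$.

*Proof of Theorem 2.* Fix a machine that, depending on its first input bit, either acts as a universal machine or guesses and checks a satisfying assignment in polynomial time. Apply Lemma 8. Change basis so that $f^{\mathsf T}$ is the first coordinate, normalize, and build $S$ and $\theta$. By Proposition 1, the machine accepts if and only if $E(S)^2>\theta$. The number of points of $S$ does not depend on the input.

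It remains to embed $S$. Only the row and column of $\Gamma$ indexed by $\mathrm{in}$ depend on the input. By rational diagonalization and Lagrange's four-square theorem, fix vectors $f_i\in\mathbb Q^{4(m-1)}$, for $i\ne\mathrm{in}$, with standard inner products $\Gamma_{ij}$. Let $f'$ be the vector in their span whose inner product with each $f_i$ is $\Gamma_{i,\mathrm{in}}$. The Gram matrix of the $f_i$ has eigenvalues at least $1/2$, so $\|f'\|^2\le32m\eta^2\le\eta/2$.

Add one coordinate and put $f_{\rm in}=(f',1+\eta)$. The resulting vectors have Gram matrix $\Gamma$ for the admissible choice
$$C[\mathrm{in},\mathrm{in}]=\eta+\|f'\|^2/\eta .$$
Their dual basis is rational and has Gram matrix $H$. Append the height, clear denominators, and rescale $\theta$ accordingly. This produces, in polynomial time, a set in $\mathbb Z^{d_0}$ with $d_0=4m-2$. The first claim follows from the undecidability of the halting problem.

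For a satisfiable formula $\omega$, Lemma 8 gives an accepting word of polynomial length, so $y_1\ge2^{-\operatorname{poly}(|\omega|)}$ for some $y\in Y$. Before rescaling, $\theta$ is bounded by a constant. Hence $E(S)^2/\theta$ is at least $1+2^{-\operatorname{poly}(|\omega|)}$ for satisfiable formulas and at most $1$ for the others. This proves the second claim. ∎

*Proof of Theorem 3.* Apply Lemma 8 to a universal machine. Use the transposed matrices, with the fixed initial vector $f$, so that the input now enters only through the functional $\xi_\omega^{\mathsf T}$. Prepend a coordinate that is identically zero, and normalize. Let $S_0$ be the resulting set, embedded as above. The hypothesis of Proposition 1(iii) holds.

From $\omega$ we can compute $w\in\mathbb Q^\nu$ such that the machine accepts if and only if $w^{\mathsf T}y>0$ for some $y\in Y$. The members of $Y$ have zero sum, so we may add a multiple of $\mathbf 1$ and assume $w\ge0$. With $J=J_{0,1}$, consider the rational inequality
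$$w^{\mathsf T}e_J\le w^{\mathsf T}u(\mu^{0,1,0})_J .$$
If the machine accepts, the inequality fails somewhere on $Q^*$ by Proposition 1(i). If it does not accept, then by $(\ast)$ the inequality holds on the convex invariant set of Proposition 1(iii), and hence on $\hat Q$. Since $Q^*\subseteq\hat Q$, this proves the first claim.

Closures of semialgebraic sets are semialgebraic, so for the second claim it suffices to treat the closures. Suppose that $\overline{Q^*}$ is semialgebraic. Replace the real coefficients in its description by parameters. By Lemma 2, $\overline{Q^*}$ is the intersection of those members of the resulting family that are closed, are $G$-invariant and contain $0$. This is a first-order definition over the reals with rational coefficients. Tarski's decision procedure would then decide the inequalities above, a contradiction. For the closure of $\hat Q$, add convexity to the list of properties. ∎

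### C. Proofs for the Case of Persistent Prediction

The cells $V_S(c)$ in (3) have no common center, so scaling no longer applies. We instead correct the lattice trajectory by perceptron-type steps, as in [6].

*Proof of Theorem 4.* Enlarge $\mathbb S$ by the sets $\{v,-v\}$, where $v=c-\tilde c$ and $c,\tilde c$ lie in a common member of $\mathbb S$. Apply Theorem 1 with accuracy $1$ to the enlarged collection, and call the output $\Omega$. It contains $0$, and its invariance gives two properties:

- (A) $\Omega+\operatorname{ch}S\subseteq\Omega+S$ for all $S\in\mathbb S$.
- (B) If $w\in\Omega$ and $\langle w,v\rangle\ge0$ for such a difference $v$, then $w-v\in\Omega$.

For (B), use the set $\{v,-v\}$ and the request $0$.

Let $M$ be the least positive integer with $\Omega/M\subseteq\varepsilon\mathbb B$. Let $D_M$ be the set reachable from $0$ by steps (3) with requests in $M^{-1}\mathbb Z^d$. Return
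$$D_\varepsilon=D_M+\Omega/M .$$
Lemma 3 gives termination and the running time, as before. Clearly $0\in D_\varepsilon\subseteq D^*+\varepsilon\mathbb B$. It remains to prove invariance.

Let $z\in D_\varepsilon\cap V_S(c)$. Among the representations $z=q+w/M$ with $q\in D_M$ and $w\in\Omega$, choose one that minimizes $\|q-c\|$. We claim that $q\in V_S(c)$.

Otherwise, let $\tilde c\in S$ be nearest to $q$, and put $v=c-\tilde c$. Then
$$2\langle q-c,v\rangle<-\|v\|^2\le2\langle z-c,v\rangle .$$
Thus $\langle w,v\rangle>0$, and $w-v\in\Omega$ by (B). The request $\tilde c+v/M$ shows that $q+v/M\in D_M$. The first inequality in the display gives $\|q+v/M-c\|<\|q-c\|$. This contradicts the choice of $q$ and proves the claim.

Now let $x\in\operatorname{ch}S$. Applying (A) $M$ times gives $w+Mx=w'+M\tilde x$, where $w'\in\Omega$ and $\tilde x$ is an average of $M$ points of $S$. Since $q\in V_S(c)$, we have $q+\tilde x-c\in D_M$. Therefore
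$$z+x-c=(q+\tilde x-c)+w'/M\in D_\varepsilon .$$
So $D_\varepsilon$ is $F$-invariant and contains $D^*$. The statement about the tight bound follows because $\operatorname{dist}(\cdot,S)$ is 1-Lipschitz. ∎
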